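\documentclass[a4paper]{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\renewcommand{\vec}[1]{{\bf #1}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\calclayout

\begin{document}

\title[Error bounds for extended Krylov decoding]{Error bounds of optimal order in time for extended Krylov subspace decoding by homogeneous diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 65F60, secondary 41A20, 94A08}
\keywords{Rational Krylov subspace method, inpainting, weighted approximation, maximum norm}

\begin{abstract}
Grimm and Liang decode compressed images by solving the discrete heat equation in an extended Krylov subspace. Their error bound grows linearly with the diffusion time $t$. For $k\ge2$ exact linear solves with the shift $k/(\sqrt2\,t)$, we show that the relative Euclidean error is at most $5.4\,k^{-1/2}(\sqrt2-1)^{k-1}$ for every time, mask and image size. In the absolute bound, we replace $t$ by $\sqrt{t/\log t}$ for large $t$. As $t\to\infty$, this bound is attained in the worst case, up to a constant independent of $k$. We also construct a second approximation in the same subspace that converges geometrically in the maximum norm, uniformly in time, mask and image size. The original approximation does not have this property.
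\end{abstract}

\maketitle

\section{Introduction}\label{intro}

A codec based on inpainting keeps the grey values of a picture on a small set of pixels, the mask, and leaves it to the decoder to fill in the rest (cf.~\cite{Carlsson,Mainberger}). With homogeneous diffusion, the stored values are held fixed and spread by the heat equation. The five-point discretisation turns this into a linear system
\[
 \vec y'=A\vec y,\qquad \vec y(0)=\vec b,
\]
where $\vec b$ carries the stored values and is zero elsewhere. The decoded picture is $\vec y(t)=e^{tA}\vec b$ for a large $t$.

Grimm and Liang \cite{GL} compute an approximation $\vec f_m$ to $\vec y(t)$ by projection onto the extended Krylov subspace
\[
 \mathcal E_m=\spn\{\vec b,A\vec b,(\sigma I-A)^{-1}\vec b,\dots,(\sigma I-A)^{-k}\vec b\},
 \qquad k=m-2,\quad \sigma=\gamma/t,\quad\gamma>0.
\]
This costs $k$ linear solves. Their main result, \cite[Theorem~2]{GL}, is the Euclidean bound
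\begin{equation}\label{old}
 \|\vec y(t)-\vec f_m\|\le 2t\,E_m(\gamma)\,\|\vec g\|.
\end{equation}
Here $\vec g$, which they call $\vec b_{\rm sym}$, is the restriction of $A\vec b$ to the unknown pixels. The number $E_m(\gamma)$ is the error of best uniform approximation to $\varphi_1(z)=(e^z-1)/z$ on $(-\infty,0]$ by polynomials of degree $k$ in $(\gamma-z)^{-1}$. The bound does not depend on the size of the picture. But it contains the factor $t$, and the pictures in \cite{GL} are decoded with $t=10^7$.

The scalar approximation problem is well understood for the exponential. Andersson \cite{And} found that a $k$-fold real pole is asymptotically best placed at $k/\sqrt2$, where it gives the convergence factor
\[
 \rho=\sqrt2-1.
\]
Van den Eshof and Hochbruck \cite{EH} used this for the shift-and-invert Lanczos method. Recently, Xue and Zhang \cite{XZ} determined the exact order $k^{-1/2}\rho^k$ and derived the corresponding Krylov bounds for symmetric matrices. Poles shared over a time interval are studied by G\"uttel and Shao \cite{GS}, and free poles for the $\varphi$-functions by Schmelzer \cite{Sch}. A better estimate of $E_m(\gamma)$, however, leaves the factor $t$ in \eqref{old} untouched. One could instead subtract the steady state and apply the results for the exponential. The bound is then proportional to the norm of the steady state, which can be arbitrarily large compared with both $\|\vec b\|$ and $\|\vec y(t)\|$.

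We determine how the error really depends on $t$. All linear systems are assumed to be solved exactly. For $k\ge2$ and $\gamma=k/\sqrt2$, Theorem~\ref{main} shows that the unchanged approximation $\vec f_m$ satisfies
\[
 \frac{\|\vec y(t)-\vec f_m\|}{\|\vec y(t)-\vec b\|}\le\frac{5.4\,\rho^{k-1}}{\sqrt k},
 \qquad
 \frac{\|\vec y(t)-\vec f_m\|}{\min\{\|\vec b\|,\|\vec g\|\}}\le\frac{16\,\rho^{k-1}}{k}\sqrt{\frac{t}{\log(1+6t/k)}}
\]
for every picture and every $t>0$. In the limit $t\to\infty$, with pictures that depend on $t$, the second bound is attained up to an absolute constant. This follows from Theorem~\ref{sharp}, which gives the exact asymptotics of the worst-case distance between $\vec y(t)$ and $\mathcal E_m$ for every fixed $m$ and $\gamma$. No other choice of a bounded number of poles improves the order $\sqrt{t/\log t}$.

A small Euclidean error does not exclude visible defects in a small part of a large picture. For $\vec f_m$, such defects can occur (Theorem~\ref{fail}). We therefore give another element of $\mathcal E_m$, for the same shift, whose error in every single pixel is $O(\sqrt k\rho^k)\|\vec b\|_\infty$ with an explicit absolute constant (Theorem~\ref{pixel}).

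Section~\ref{sec:disc} fixes the notation and bounds the low-frequency content of $\vec g$. The upper bounds are proved in Section~\ref{sec:dec} and the lower bounds in Section~\ref{sec:sharp}. Section~\ref{sec:pix} treats the maximum norm. The bounds are evaluated in Section~\ref{sec:num}, and Section~\ref{sec:con} concludes.

\section{Discretisation}\label{sec:disc}

A \emph{compressed picture} consists of a finite rectangle $\Omega\subset\mathbb Z^2$, a non-empty mask $K\subsetneq\Omega$, and a real vector $\vec b$ on $\Omega$ that vanishes on $U=\Omega\setminus K$. We write $\|\cdot\|$ for the Euclidean norm and $\vec 1$ for a vector of ones. Inequalities between vectors or matrices are meant entrywise. The negative five-point Laplacian with Neumann boundary conditions is
\[
 (\mathcal L\vec u)(x)=\sum_{x'\in\Omega,\ |x-x'|=1}\bigl(\vec u(x)-\vec u(x')\bigr).
\]
Let $R$ be the restriction to $U$, and let $B\in\{0,1\}^{U\times K}$ record which unknown pixels are adjacent to which stored pixels. Then
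\[
 A=-R^TR\mathcal L,\qquad L=R\mathcal LR^T,\qquad \vec g=RA\vec b=B\vec b_K,\qquad L\vec 1=B\vec 1.
\]
The matrix $L$, which is $-A_{\rm sym}$ in \cite{GL}, is a symmetric M-matrix with spectrum in $(0,8]$. In particular, $(sI+L)^{-1}\ge0$ for $s\ge0$. We assume $\vec g\neq0$, since otherwise $\vec y(t)=\vec b$. The unknown pixels solve $\vec u'=-L\vec u+\vec g$, $\vec u(0)=0$, so that
\begin{equation}\label{exact}
 \vec y(t)=\vec b+R^T\,t\psi(tL)\vec g,\qquad \psi(z)=\varphi_1(-z)=\frac{1-e^{-z}}z .
\end{equation}
Let $\mu$ be the spectral measure of $\vec g$, defined by $\vec g^Th(L)\vec g=\int h\,d\mu$ for all functions $h$.

Repeated reflection in the four sides of the picture, which run between pixels, extends a vector on $\Omega$ periodically to $\mathbb Z^2$. This \emph{mirror extension} turns $\mathcal L$ into the five-point operator $\mathcal L_0$ on $\mathbb Z^2$. Its symbol satisfies
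\begin{equation}\label{symbol}
 \frac4{\pi^2}|\xi|^2\le\ell(\xi)=4-2\cos\xi_1-2\cos\xi_2\le|\xi|^2,\qquad\xi\in[-\pi,\pi]^2.
\end{equation}

The vector $\vec g$ lives next to the Dirichlet boundary and therefore has little weight at low frequencies. The following lemma quantifies this. The logarithm reflects the small capacity of a point in the plane.

\begin{lemma}\label{low}
For every compressed picture and every $s>0$,
\[
 \int\frac{s}{\lambda(s+\lambda)}\,d\mu(\lambda)\le\frac{4\pi}{\log(1+\pi^2/s)}\,\min\{\|\vec b\|,\|\vec g\|\}^2 .
\]
\end{lemma}

\begin{proof}
Fix $o\in K$ and put $\Gamma=(sI+\mathcal L)^{-1}\vec e_o\ge0$. Then $s\vec 1^T\Gamma=1$. The mirror extension of $\Gamma$ is a bounded solution of $(sI+\mathcal L_0)\tilde\Gamma\ge\vec e_o$, and hence dominates $(sI+\mathcal L_0)^{-1}\vec e_o$. By \eqref{symbol},
\[
 \Gamma(o)\ge\frac1{4\pi^2}\int_{|\xi|\le\pi}\frac{d\xi}{s+|\xi|^2}=\frac{\log(1+\pi^2/s)}{4\pi}=:\Lambda .
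\]
The rows of $(sI+\mathcal L)\Gamma=\vec e_o$ that belong to $U$ give $(sI+L)\Gamma_U=B\Gamma_K\ge\Lambda B\vec e_o$. Consequently,
\begin{equation}\label{colsum}
 s\vec 1^T(sI+L)^{-1}B\vec e_o\le s\vec 1^T\Gamma_U/\Lambda\le1/\Lambda .
\end{equation}
Let $Q=s(sI+L)^{-1}L^{-1}\ge0$, so that the integral in the lemma is $\vec g^TQ\vec g$. The matrix $B^TQB$ is symmetric and non-negative. Since $L^{-1}B\vec 1=\vec 1$, its row sums are the left-hand sides of \eqref{colsum}. Hence $\|B^TQB\|\le1/\Lambda$, which proves the bound with $\|\vec b\|$.

For the bound with $\|\vec g\|$, assign each pixel in the support of $\vec g$ to one of its stored neighbours. Let $\vec c(o)$ be the largest value of $|\vec g|$ on the pixels assigned to $o$, and zero if there are none. Then $|\vec g|\le B\vec c$ and $\|\vec c\|\le\|\vec g\|$. Thus $\vec g^TQ\vec g\le\vec c^TB^TQB\vec c\le\|\vec g\|^2/\Lambda$.
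\end{proof}

\section{Decoding by the extended Krylov subspace method}\label{sec:dec}

Throughout, $k=m-2\ge1$ and $\sigma=\gamma/t$. We put
\[
 \vec v=(\sigma I+L)^{-1}\vec g,\qquad
 \mathcal R=\spn\{(\gamma+z)^{-j}:0\le j\le k\},\qquad
 \mathcal K=\{r(tL)\vec g:r\in\mathcal R\}.
\]
From $A\vec b=R^T\vec g$, $AR^T=-R^TL$ and $\sigma(\sigma I-A)^{-1}\vec b=\vec b+R^T\vec v$, one obtains the orthogonal decomposition $\mathcal E_m=\spn\{\vec b\}\oplus R^T\mathcal K$. Let the columns of $W$ be an orthonormal basis of $\mathcal K$, and put $H=W^TLW$ and $V=[\vec b/\|\vec b\|,R^TW]$. By \cite[Theorem~1]{GL}, the Krylov approximation is
\begin{equation}\label{kry}
 \vec f_m=\|\vec b\|Ve^{tV^TAV}\vec e_1=\vec b+R^TW\,t\psi(tH)W^T\vec g .
\end{equation}

The proof of \eqref{old} applies the standard exactness property of Krylov methods to an approximant of $\psi$. We apply it to a majorant of the error as well.

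\begin{lemma}\label{weight}
Let $\lambda_1$ be the smallest eigenvalue of $L$. If $r,\omega\in\mathcal R$ satisfy $|\psi-r|\le\omega$ on $[t\lambda_1,\infty)$, then
\[
 \|\vec y(t)-\vec f_m\|\le2t\,\|\omega(tL)\vec g\| .
\]
\end{lemma}

\begin{proof}
If $\vec x'=(\sigma I+L)^{-1}\vec x$ lies in $\mathcal K$, then $W^T\vec x=(\sigma I+H)W^T\vec x'$. Induction over the powers of the resolvent gives the exactness property
\begin{equation}\label{exactness}
 h(tL)\vec g=Wh(tH)W^T\vec g\qquad\mbox{for all }h\in\mathcal R .
\end{equation}
The spectra of $L$ and $H$ lie in $[\lambda_1,\infty)$. By \eqref{exact}, \eqref{kry} and \eqref{exactness} with $h=r$,
\begin{align*}
 \|\vec y(t)-\vec f_m\|&\le t\|(\psi-r)(tL)\vec g\|+t\|(\psi-r)(tH)W^T\vec g\|\\
 &\le t\|\omega(tL)\vec g\|+t\|\omega(tH)W^T\vec g\| .
\end{align*}
The last two terms are equal, by \eqref{exactness} with $h=\omega$.
\end{proof}

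A constant $\omega$ gives \eqref{old}. We take a multiple of $1/(\gamma+z)$, which decays like $\psi$. In the variable $x=(\gamma-z)/(\gamma+z)\in[-1,1]$, define the continuous functions
\begin{equation}\label{F}
 F_0(x)=(\gamma+z)\psi(z),\qquad F_1(x)=\frac{\gamma+z}{\gamma}\bigl(F_0(x)-1\bigr),
\end{equation}
with $F_0(-1)=F_1(-1)=1$. Let $\frac12a_0^{(\nu)}+\sum_{j\ge1}a_j^{(\nu)}T_j$ be the Chebyshev series of $F_\nu$. The function $F_1$ is needed only in Section~\ref{sec:pix}.

The saddle points in the next proof are those of Andersson \cite{And}. The integral over a horizontal line through them is used for the exponential by Xue and Zhang \cite{XZ}. The Gaussian majorant \eqref{gauss} provides explicit constants.

\begin{lemma}\label{cheb}
Let $k\ge2$, $\gamma=k/\sqrt2$ and
\[
 \varepsilon_k=\frac{4\rho^{k-1}}{\sqrt{\pi\gamma}}<\frac{2.7\,\rho^{k-1}}{\sqrt k}.
\]
Then
\[
 \sum_{j\ge k}|a_j^{(0)}|\le\varepsilon_k,\qquad
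 \sum_{j\ge k-1}(6j+8)|a_j^{(1)}|\le(23k+50)\,\varepsilon_k .
\]
\end{lemma}

\begin{proof}
Put $x=\cos\theta$ and $\zeta=\tan(\theta/2)$. Then $z=\gamma\zeta^2$, $d\theta=2\,d\zeta/(1+\zeta^2)$, and $e^{i\theta}$ equals $w=(1+i\zeta)/(1-i\zeta)$. Therefore
\[
 a_j^{(\nu)}=\frac1\pi\int_{-\pi}^{\pi}F_\nu(\cos\theta)e^{ij\theta}\,d\theta
 =\frac2\pi\int_{\mathbb R}\frac{1-(1+\zeta^2)^\nu e^{-\gamma\zeta^2}}{\zeta^2}\,w^j\,d\zeta .
\]
Let $\eta=1/\sqrt2$. In the strip $0\le\im\zeta\le\eta$, the integrand is holomorphic and $O(|\zeta|^{-2})$. We may thus move the path to the line $\zeta=\xi+i\eta$. The integral of $\zeta^{-2}w^j$ over this line vanishes, because $w$ is holomorphic with $|w|\le1$ above it. Hence
\begin{equation}\label{coef}
 a_j^{(\nu)}=-\frac2\pi\int_{\mathbb R}\frac{(1+\zeta^2)^\nu}{\zeta^2}\,e^{-\gamma\zeta^2}w^j\,d\xi,\qquad\zeta=\xi+i\eta .
\end{equation}
On this line,
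\[
 M:=|1-i\zeta|^2=\xi^2+\tfrac32+\sqrt2,\qquad 1-|w|^2=\frac{2\sqrt2}M,\qquad
 M|w|=|1+\zeta^2|=\sqrt{\xi^4+3\xi^2+\tfrac14}.
\]

For $\xi\ge0$, we have
\[
 \frac d{d\xi}\bigl(\log|w|-\xi\bigr)=-\frac{\xi^4+3\xi^2-2\sqrt2\,\xi+\frac14}{\xi^4+3\xi^2+\frac14}.
\]
The numerator is convex, is positive at $0$, and has a zero with positive slope at $\eta$. So $|w|e^{-\xi}$ takes its maximum at $0$ or at $\eta$. The values there are $\rho^2$ and $\rho e^{-\eta}>\rho^2$. By symmetry, $|w|\le\rho e^{|\xi|-\eta}$ for all $\xi$. Since $k=2\eta\gamma$ and $|e^{-\gamma\zeta^2}|=e^{-\gamma(\xi^2-\eta^2)}$, it follows that
\begin{equation}\label{gauss}
 |e^{-\gamma\zeta^2}w^k|\le\rho^ke^{-\gamma(|\xi|-\eta)^2}.
\end{equation}

Next, $M|w|\le3\xi^2+\frac12$ gives $M+M|w|\le4\xi^2+2+\sqrt2\le(4+2\sqrt2)|\zeta|^2$. Thus
\begin{equation}\label{geom}
 \frac1{1-|w|}=\frac{M+M|w|}{2\sqrt2}\le\min\Bigl\{\frac{|\zeta|^2}\rho,\frac M{\sqrt2}\Bigr\}.
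\end{equation}
Summing the geometric series in \eqref{coef} yields
\[
 \sum_{j\ge k}|a_j^{(0)}|\le\frac2\pi\rho^{k-1}\int_{\mathbb R}e^{-\gamma(|\xi|-\eta)^2}d\xi\le\frac4\pi\rho^{k-1}\sqrt{\frac\pi\gamma}=\varepsilon_k .
\]

For $\nu=1$, write $j=k-1+n$ with $n\ge0$. Then $|1+\zeta^2||w|^j=M|w|^{k+n}$ and
\[
 \sum_{n\ge0}(6j+8)|w|^n=\frac{6k-4}{1-|w|}+\frac6{(1-|w|)^2}.
\]
By \eqref{gauss} and \eqref{geom}, the second sum in the lemma is at most $\varepsilon_k\,\mathbb E[(6k-4)M+3\sqrt2M^2]$, where $\xi$ is normally distributed with mean $\eta$ and variance $s^2=1/(2\gamma)\le0.354$. We have
\[
 \mathbb EM=2+\sqrt2+s^2\le3.77,\qquad \mathbb EM^2=(\mathbb EM)^2+2s^2+2s^4\le15.2 .
\]
The expectation is therefore at most $23k+50$.
\end{proof}

The three lemmas combine to give the main result.

\begin{theorem}\label{main}
Let $k=m-2\ge2$ and $\gamma=k/\sqrt2$. For every compressed picture and every $t>0$,
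\begin{equation}\label{rel}
 \|e^{tA}\vec b-\vec f_m\|\le2\varepsilon_k\|\vec v\|\le2\varepsilon_k\|e^{tA}\vec b-\vec b\|\le2\varepsilon_k\|e^{tA}\vec b\|
\end{equation}
and
\begin{equation}\label{abs}
 \|e^{tA}\vec b-\vec f_m\|\le\frac{16\,\rho^{k-1}}k\sqrt{\frac t{\log(1+6t/k)}}\;\min\{\|\vec b\|,\|\vec g\|\}.
\end{equation}
\end{theorem}

\begin{proof}
Let $q$ be the Chebyshev partial sum of $F_0$ of degree $k-1$. Then $r(z)=q(x)/(\gamma+z)$ belongs to $\mathcal R$, and Lemma~\ref{cheb} gives $|\psi-r|\le\varepsilon_k/(\gamma+z)$ on $[0,\infty)$. Lemma~\ref{weight} yields the first inequality in \eqref{rel}. Since $\gamma\ge1$ and $e^{-z}\le1/(1+z)$, we have $1/(\gamma+z)\le\psi(z)$. With \eqref{exact}, this gives the second. The third holds because the two terms in \eqref{exact} are orthogonal.

Finally, $(\sigma+\lambda)^2\ge\lambda(2\sigma+\lambda)$. Lemma~\ref{low} with $s=2\sigma$ shows that
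\[
 \|\vec v\|^2=\int\frac{d\mu(\lambda)}{(\sigma+\lambda)^2}\le\frac{2\pi t}{\gamma\log(1+\pi^2t/(2\gamma))}\min\{\|\vec b\|,\|\vec g\|\}^2 .
\]
Inserting this in \eqref{rel} and using $\pi^2/(2\gamma)>6/k$ proves \eqref{abs}.
\end{proof}

The vector $\vec v$ is known after the first linear solve, so the first bound in \eqref{rel} can be evaluated at no extra cost.

Lemma~\ref{weight} also describes a \emph{fixed} picture at very large times. For any $k\ge1$ and $\gamma>0$, take
\begin{equation}\label{euler}
 r_*(z)=\frac{p+p^2+\dots+p^k}\gamma=\frac{1-p^k}z,\qquad p=\frac\gamma{\gamma+z}.
\end{equation}
Then $\psi-r_*=(p^k-e^{-z})/z$. With $z_1=t\lambda_1$, we obtain
\[
 \|\vec y(t)-\vec f_m\|\le2(1+\gamma/z_1)\max\{(1+z_1/\gamma)^{-k},e^{-z_1}\}\,\|\vec v\|.
\]
As $\|\vec v\|\le\|L^{-1}\vec g\|$, this is $O(t^{-k})$. One solve is thus enough once $t\lambda_1$ is large, which agrees with the experiments in \cite{GL}. It also shows that pictures which attain \eqref{abs} must depend on $t$.

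\section{Sharpness of the error bound}\label{sec:sharp}

Sparse periodic masks can place the weight allowed by Lemma~\ref{low} at prescribed frequencies. The underlying effect of many small holes is classical (cf.~\cite{RT}), and so is the formula for the mean hitting time $\tau_N$ below (cf.~\cite{Mon}).

\begin{lemma}\label{real}
Let $z_1,\dots,z_J>0$, let $\alpha_1,\dots,\alpha_J>0$ have sum one, and let $0<\delta<1$. For all sufficiently large $t$, there is a compressed picture with $\|\vec b\|=1$, $\|\vec g\|=2$ and
\[
 \mu\{\lambda:|t\lambda-z_j|<\delta\}\ge(1-\delta)\frac{4\pi\alpha_jz_j}{t\log t},\qquad j=1,\dots,J .
\]
\end{lemma}

\begin{proof}
Consider first one tile. This is an $N\times N$ picture $\Omega$ centred at the origin, with $N\ge3$ odd, in which only the centre is stored, with value one. Let $\mu_N$ be its measure $\mu$. The function
\[
 \Gamma(x)=N^{-2}\sum_{\xi\in(2\pi/N)\Omega,\ \xi\ne0}\frac{\cos(\xi\cdot x)}{\ell(\xi)}
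\]
is $N$-periodic and even in each coordinate. Hence it satisfies the Neumann conditions, and $\mathcal L\Gamma=\vec e_0-N^{-2}\vec 1$. It follows that
\[
 L^{-1}\vec 1=\tau_N\vec 1-N^2R\Gamma,\qquad\tau_N=N^2\Gamma(0).
\]
From $1/\ell(\xi)=|\xi|^{-2}+O(1)$ and Parseval's identity,
\[
 \Gamma(0)=\frac{\log N}{2\pi}+O(1),\qquad\|\Gamma\|^2=N^{-2}\sum_{\xi\ne0}\ell(\xi)^{-2}=O(N^2).
\]
Thus $\|(\tau_NL)^{-1}\vec 1-\vec 1\|=O(N/\log N)$. By Chebyshev's inequality, the spectral measure $\nu_N$ of $\vec 1$ has mass $(1-o(1))N^2$ on a set where $\tau_N\lambda=1+o(1)$. Since $\vec g=L\vec 1$, we have $d\mu_N=\lambda^2d\nu_N$. So $\mu_N$ has mass $(1+o(1))N^2/\tau_N^2$ on that set.

Because $\tau_N\to\infty$ and $\tau_{N+2}/\tau_N\to1$, there are odd $N_j=N_j(t)$ with $t/\tau_{N_j}\to z_j$. Then $\log N_j\sim\frac12\log t$. For large $t$, this gives
\begin{equation}\label{tile}
 \mu_{N_j}\{\lambda:|t\lambda-z_j|<\delta\}>(1-\delta)\frac{4\pi z_j}{t\log t}.
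\end{equation}

Fix such a $t$, and let $n$ be a common multiple of the $N_j$. Place $J$ squares of side $n$ in a row. Fill the $j$th square with tiles of side $N_j$, and give its stored pixels the value $\sqrt{\alpha_j}N_j/n$. Then $\|\vec b\|=1$ and $\|\vec g\|=2$.

By the symmetry of a tile, no flux crosses the border between two equal tiles. Hence, at distance greater than $l+2$ from the interfaces between the squares, $L^l\vec g$ consists of scaled copies of the corresponding vectors for single tiles. For fixed $l$, the remaining entries are $O(n)$ in number and $O(1/n)$ in size. Therefore
\[
 \int\lambda^l\,d\mu=\vec g^TL^l\vec g=\sum_j\alpha_j\int\lambda^l\,d\mu_{N_j}+O(1/n).
\]
All these measures are supported in $[0,8]$, so $\mu$ converges weakly to $\sum_j\alpha_j\mu_{N_j}$ as $n\to\infty$. The sets in \eqref{tile} are open, and the lemma follows for large $n$.
\end{proof}

To cover every way of choosing an approximation from $\mathcal E_m$, we consider
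\[
 d_m(t,\gamma)=\sup\frac{\dist(e^{tA}\vec b,\mathcal E_m)}{\min\{\|\vec b\|,\|\vec g\|\}},\qquad
 G_m(\gamma)=\inf_{r\in\mathcal R}\,\sup_{z>0}\sqrt z\,|\psi(z)-r(z)|,
\]
where the first supremum runs over all compressed pictures. The choice $r=0$ shows that $G_m(\gamma)$ is finite. It is positive because $\mathcal R$ is finite-dimensional and $\psi$ is not rational.

\begin{theorem}\label{sharp}
{\rm(a)} For every fixed $m\ge3$ and $\gamma>0$,
\[
 \lim_{t\to\infty}\sqrt{\frac{\log t}t}\;d_m(t,\gamma)=2\sqrt\pi\,G_m(\gamma).
\]

{\rm(b)} There is an absolute constant $c>0$ such that $G_m(k/\sqrt2)\ge c\rho^k/k$ for all $k=m-2\ge2$.

{\rm(c)} For every $d\ge1$ there is $c_d>0$ with the following property. For all sufficiently large $t$, some compressed picture with $\|\vec b\|=1$ and $\|\vec g\|=2$ satisfies
\[
 \|e^{tA}\vec b-\vec b-R^Tr(L)\vec g\|\ge c_d\sqrt{t/\log t}
\]
for all complex rational functions $r$ of type $(d,d)$ without a pole in the spectrum of $L$.
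\end{theorem}

\begin{proof}
(a) By \eqref{exact} and the orthogonal decomposition of $\mathcal E_m$,
\[
 \dist(\vec y(t),\mathcal E_m)^2=\min_{r\in\mathcal R}\,t^2\int(\psi-r)(t\lambda)^2\,d\mu(\lambda).
\]
Let $G>G_m(\gamma)$, and choose $h=\psi-r$ with $\sup_z zh(z)^2<G^2$. Then $r(\infty)=0$, so $zh(z)$ is bounded. For a large constant $\kappa$, we thus have $zh(z)^2(1+z/\kappa)\le G^2$ for all $z>0$. Lemma~\ref{low} with $s=\kappa/t$ gives
\[
 d_m(t,\gamma)^2\le\frac{4\pi G^2t}{\log(1+\pi^2t/\kappa)},
\]
which proves the upper estimate.

Now let $0<G<G_m(\gamma)$. The functions $r\in\mathcal R$ with $\sqrt z|\psi-r|\le G$ at $k+1$ given points form a compact set. Each of them violates this inequality at some other point, and so do all functions close to it. Hence there are distinct points $z_1,\dots,z_J>0$, $J\ge k+1$, such that $\max_jz_j(\psi-r)(z_j)^2>G^2$ for all $r\in\mathcal R$. The sum $\sum_j\alpha_jz_j(\psi-r)(z_j)^2$ is convex in $r$ and linear in the probability vector $\alpha$. By the minimax theorem, some $\alpha$ satisfies
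\begin{equation}\label{ls}
 \min_{r\in\mathcal R}\sum_j\alpha_jz_j(\psi-r)(z_j)^2\ge G^2 .
\end{equation}
After mixing $\alpha$ with the uniform weights and decreasing $G$ by an arbitrarily small amount, we may assume that all $\alpha_j$ are positive.

Let $\delta$ be so small that the intervals $[z_j-\delta,z_j+\delta]$ are disjoint subsets of $(0,\infty)$, and take the picture from Lemma~\ref{real}. Given $r$, let $z_j'$ minimise $|\psi-r|$ on the $j$th interval. Then
\[
 t^2\int(\psi-r)(t\lambda)^2\,d\mu(\lambda)\ge(1-\delta)\frac{4\pi t}{\log t}\sum_j\alpha_jz_j(\psi-r)(z_j')^2 .
\]
The least-squares problem in \eqref{ls} has full rank, so its minimum depends continuously on the evaluation points. Letting $t\to\infty$, then $\delta\to0$, and then $G\to G_m(\gamma)$ proves the lower estimate.

(b) As in \cite{XZ}, we use neighbouring coefficients to rule out cancellation between the two saddle points. Only functions $r$ with $r(\infty)=0$ compete in the definition of $G_m$. These are $r=q(x)/(\gamma+z)$ with $\deg q\le k-1$. For $x=\cos\theta$,
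\[
 \sqrt z\,|\psi(z)-r(z)|=\frac1{2\sqrt\gamma}\,\bigl|\sin\theta\,(F_0-q)(\cos\theta)\bigr| .
\]
Put $\Delta_n=a^{(0)}_{k+n}-a^{(0)}_{k+n+2}$ for $n\in\{0,1\}$. The Fourier coefficient of $\sin((k+n+1)\theta)$ in $\sin\theta\,(F_0-q)(\cos\theta)$ is $\Delta_n/2$, whatever $q$ is. Hence
\[
 G_m(\gamma)\ge\frac{\max\{|\Delta_0|,|\Delta_1|\}}{8\sqrt\gamma}.
\]
The integrand in \eqref{coef} is conjugated by $\xi\mapsto-\xi$. With $\Phi(\zeta)=\log w-\zeta^2/\sqrt2$, we get
\[
 \Delta_n=-\frac4\pi\re\int_0^\infty\frac{(1-w^2)w^n}{\zeta^2}\,e^{k\Phi(\zeta)}\,d\xi,\qquad\zeta=\xi+i\eta .
\]
At $\zeta_0=\eta+i\eta$, one has $w=i\rho$, $|e^{\Phi}|=\rho$, $\Phi'=0$ and $\Phi''=-\sqrt2(2+i)$. Substitute $\xi=\eta+u/\sqrt k$. Dominated convergence, with the majorant \eqref{gauss}, gives
\[
 \Delta_n=k^{-1/2}\rho^k\bigl(\re(C_k(i\rho)^n)+o(1)\bigr),\qquad k\to\infty,
\]
where $C_k$ does not depend on $n$ and $|C_k|$ is a positive constant. One of $|\re C_k|$ and $|\im C_k|$ is at least $|C_k|/\sqrt2$. This proves (b) for large $k$. The remaining $k$ are covered by $G_m>0$.

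(c) Use the pictures from Lemma~\ref{real} with $J=2d+2$, $z_j=j$, equal weights and $\delta=1/4$. Suppose that errors of size $o(\sqrt{t/\log t})$ are achieved along a sequence $t\to\infty$. Write $r(\lambda)=t\,p(t\lambda)/q(t\lambda)$ in lowest terms, with the joint coefficient vector of $p$ and $q$ of norm one. By Lemma~\ref{real}, there are points $z_j'$ with $|z_j'-j|<1/4$ at which $\psi-p/q$ tends to zero. Then $q\psi-p$ tends to zero there as well.

Passing to a subsequence, we find polynomials $(p,q)\ne(0,0)$ of degree at most $d$ such that
\[
 q(z)-zp(z)-e^{-z}q(z)
\]
vanishes at $0$ and at $2d+2$ distinct positive points. By taking real or imaginary parts, we may assume that $p$ and $q$ are real. By Rolle's theorem, the derivative of order $d+2$ has $d+1$ zeros. This derivative is $e^{-z}$ times a polynomial of the same degree as $q$. Hence $q=0$, and then $p=0$, a contradiction.
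\end{proof}

Since $\vec f_m\in\mathcal E_m$, Theorems~\ref{main} and \ref{sharp} determine the worst case of the method. For $\gamma=k/\sqrt2$, $k\ge2$ and all $t$ beyond a threshold that depends on $k$,
\[
 c\,\frac{\rho^k}k\sqrt{\frac t{\log t}}\le\sup\frac{\|e^{tA}\vec b-\vec f_m\|}{\|\vec g\|}\le40\,\frac{\rho^k}k\sqrt{\frac t{\log t}} .
\]
Here we used that the pictures of Lemma~\ref{real} have $\|\vec g\|=2\|\vec b\|$. As \eqref{abs} was derived from the first inequality in \eqref{rel}, the factor $2\varepsilon_k$ in that inequality is also optimal up to an absolute constant.

\section{Decoding with a pixelwise error bound}\label{sec:pix}

The projection in \eqref{kry} adapts to the bulk of the picture. If the mask is dense almost everywhere, then $\vec f_m$ can behave like $k$ implicit Euler steps in a rare large gap.

\begin{theorem}\label{fail}
For $k=m-2\ge1$ and $\gamma>0$, the supremum of $\|e^{tA}\vec b-\vec f_m\|_\infty/\|\vec b\|_\infty$ over all compressed pictures and all $t>0$ is at least
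\[
 \Delta=\sup_{z>0}\bigl|e^{-z}-(1+z/\gamma)^{-k}\bigr| .
\]
One has $\Delta\ge1/(150k)$ for every $\gamma$, and $\Delta>0.1$ for $\gamma=k/\sqrt2$ and $k\ge10$.
\end{theorem}

\begin{proof}
Take a picture with one row. Both ends are stored, and all stored values are one. The unknown pixels form $M$ gaps of length $2k+1$ and one gap of length $n$. Then $L$ is block diagonal with blocks $\operatorname{tridiag}(-1,2,-1)$, $\vec g=L\vec 1$, and $\mu=M\mu'+\mu''$. The measure $\mu'$ of a short gap has $k+1$ atoms, one for each symmetric sine mode. Let $\lambda'>0$ be the smallest of them. The smallest eigenvalue of the long gap is $\lambda''=4\sin^2(\pi/(2n+2))$, with an eigenvector $\vec q\ge0$. Given $z>0$, put $t=z/\lambda''$.

The quadratic form $\int r(t\lambda)^2d\mu'$ is positive definite on $\mathcal R$. Choose $M=M(n)$ so large that $M$ times this form dominates $\int r(t\lambda)^2d\mu''$. Then $\dim\mathcal K=k+1$, and all Rayleigh quotients of $L$ on $\mathcal K$ are at least $\lambda'/2$. By \eqref{exactness}, $W^T\vec g$ is a cyclic vector of $H$, so $H$ has $k+1$ distinct eigenvalues. Let $r_n\in\mathcal R$ interpolate $\psi$ at the eigenvalues of $tH$. Then \eqref{kry} and \eqref{exactness} give $\vec f_m=\vec b+R^T\,tr_n(tL)\vec g$.

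In the variable $p$ of \eqref{euler}, the interpolation nodes tend to $0$ as $n\to\infty$. The function
\[
 \gamma\psi=\frac p{1-p}\bigl(1-e^{-\gamma(1-p)/p}\bigr)
\]
is smooth on $[0,1)$, with Taylor series $p+p^2+\cdots$ at $0$. Hence $r_n\to r_*$. Testing the error with $\vec q$ gives
\[
 \|\vec y(t)-\vec f_m\|_\infty\ge\frac{|\vec q^T(\psi-r_n)(tL)\,tL\vec 1|}{\vec q^T\vec 1}=z|\psi(z)-r_n(z)|\longrightarrow|h(z)-e^{-z}|,
\]
where $h(z)=(1+z/\gamma)^{-k}$. This proves the first assertion.

For $\gamma=k/\sqrt2$, the difference $e^{-1}-h(1)$ increases with $k$ and exceeds $0.1$ at $k=10$. For general $\gamma$, suppose that $\Delta\le0.1$. Then $e^{-k/\gamma}\le h(1)\le0.47$, so $\gamma\le4k/3$. Moreover, $h(1)^2\ge0.07$. Therefore
\[
 2\Delta\ge h(2)-h(1)^2=h(1)^2\Bigl[\Bigl(1+\frac1{\gamma(\gamma+2)}\Bigr)^k-1\Bigr]\ge\frac{0.07}{5k},
\]
which gives $\Delta\ge1/(150k)$.
\end{proof}

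The remedy is to use coefficients that do not depend on the picture. With $P=\sigma(\sigma I+L)^{-1}$, $X=2P-I$ and $k\ge2$, define
\begin{equation}\label{new}
 \tilde{\vec f}_m=\vec b+R^T\Bigl(\vec v+\tfrac12a_0^{(1)}P\vec v+\sum_{j=1}^{k-2}a_j^{(1)}T_j(X)P\vec v\Bigr)\in\mathcal E_m .
\end{equation}
The Chebyshev recurrence evaluates \eqref{new} with $k$ linear solves and no inner products.

We need a bound for $T_j(X)P$ in the maximum norm that holds for all masks. We obtain it from exponential weights, in the manner of Combes and Thomas \cite{CT}, applied to a first-order factorisation of $L$.

\begin{lemma}\label{stab}
For every compressed picture, every $\sigma>0$ and every $j\ge1$,
\[
 \|T_j(X)P\|_\infty\le6j+8 .
\]
\end{lemma}

\begin{proof}
By mirror extension, we may replace $U$ by the union $\tilde U\subset\mathbb Z^2$ of its mirror images, and $L$ by $4I-\mathcal A$, where $\mathcal A$ is the adjacency matrix of $\tilde U$. The Neumann series in $\mathcal A/(\sigma+4)$ defines $P$ on all spaces $\ell^p(\tilde U)$. It also shows that $0\le P\le P_0=\sigma(\sigma I+\mathcal L_0)^{-1}$. The matrix $T_j(X)P$ is symmetric. After a translation, it is therefore enough to bound $\|\vec u\|_1$ for $\vec u=T_j(X)P\vec e_0$ and $0\in\tilde U$. Put $\beta=1/(2j+1)$, and define $\alpha>0$ by
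\[
 8\sinh^2(\alpha/2)=\beta^2\sigma .
\]

\emph{Step 1: a weighted bound for $T_j(X)$.} Let $D$ map a vector on $\tilde U$, extended by zero, to its differences along the edges of $\mathbb Z^2$. Then $D^*D=L$. Set
\[
 Z=\sigma^{-1/2}\begin{bmatrix}0&D^*\\D&0\end{bmatrix},\qquad C=(I+iZ)(I-iZ)^{-1}.
\]
Since $\frac12(C^j+C^{-j})=T_j\bigl((I-Z^2)(I+Z^2)^{-1}\bigr)$, the upper left block of this operator is $T_j(X)$.

Let $\phi$ be a bounded real function on pixels and edge midpoints that changes by at most $\alpha/2$ between a pixel and an incident edge. Put $Y=e^\phi Ze^{-\phi}$. The operators $I\pm iY$ are similar to $I\pm iZ$ and hence invertible. The entries of $\frac12(Y-Y^*)$ have modulus at most $\sigma^{-1/2}\sinh(\alpha/2)$. A pixel lies on four edges and an edge has two ends, so
\[
 \tfrac12\|Y-Y^*\|\le\sqrt{8/\sigma}\,\sinh(\alpha/2)=\beta .
\]
For a unit vector $\vec x$, the number $s=|\im\langle Y\vec x,\vec x\rangle|$ is thus at most $\min\{\beta,\|Y\vec x\|\}$. Consequently,
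\[
 \frac{\|(I\pm iY)\vec x\|^2}{\|(I\mp iY)\vec x\|^2}\le\frac{1+\|Y\vec x\|^2+2s}{1+\|Y\vec x\|^2-2s}\le\Bigl(\frac{1+s}{1-s}\Bigr)^2\le\Bigl(1+\frac1j\Bigr)^2 .
\]
It follows that $\|e^\phi C^{\pm1}e^{-\phi}\|\le1+1/j$, and therefore
\begin{equation}\label{ct}
 \|e^\phi\vec u\|\le e\,\|e^\phi P\vec e_0\|\le e\,\|e^\phi P_0\vec e_0\| .
\end{equation}

\emph{Step 2: a weighted bound for the resolvent.} Now let $\phi(x)=\alpha(\pm x_1\pm x_2)$. Conjugation by $e^\phi$ turns the adjacency matrix of $\mathbb Z^2$ into a convolution of norm $4\cosh\alpha=4+\beta^2\sigma<4+\sigma$. By the Neumann series, $e^\phi P_0\vec e_0$ lies in $\ell^2$, and its Fourier transform is $\sigma$ divided by a function with real part
\[
 \sigma+4-2\cosh\alpha\,(\cos\xi_1+\cos\xi_2)\ge(1-\beta^2)\sigma+\ell(\xi).
\]
Parseval's identity and \eqref{symbol} give
\[
 \|e^\phi P_0\vec e_0\|^2\le\frac1{4\pi^2}\int_{[-\pi,\pi]^2}\frac{\sigma^2\,d\xi}{((1-\beta^2)\sigma+4|\xi|^2/\pi^2)^2}
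 \le\min\Bigl\{\frac1{(1-\beta^2)^2},\frac{\pi\sigma}{16(1-\beta^2)}\Bigr\}=:S^2 .
\]
Apply \eqref{ct} to the truncations of $\phi$ to $[-n,n]$ and let $n\to\infty$. Fatou's lemma on the left and dominated convergence on the right yield $\|e^\phi\vec u\|\le eS$.

\emph{Step 3: summation.} Averaging over the four choices of signs gives
\[
 \sum_x\cosh(2\alpha x_1)\cosh(2\alpha x_2)\,\vec u(x)^2\le e^2S^2 .
\]
By the Cauchy--Schwarz inequality,
\[
 \|\vec u\|_1\le eS\sum_{n\in\mathbb Z}\frac1{\cosh(2\alpha n)}\le eS\Bigl(1+\frac\pi{2\alpha}\Bigr)\le eS\Bigl(1+\frac\pi8+\frac\pi{\beta\sqrt{2\sigma}}\Bigr).
\]
The last step uses $\operatorname{arsinh}s\ge s/(1+s/2)$ for $s\ge0$. With the two bounds for $S$ and $\beta\le1/3$,
\[
 \|\vec u\|_1\le e\Bigl(\frac{1+\pi/8}{1-\beta^2}+\frac{\pi^{3/2}}{4\sqrt2\,\beta\sqrt{1-\beta^2}}\Bigr)\le e\bigl(1.57+1.05(2j+1)\bigr)\le6j+8 . \qedhere
\]
\end{proof}

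\begin{theorem}\label{pixel}
Let $k=m-2\ge2$ and $\gamma=k/\sqrt2$. For every compressed picture and every $t>0$, the approximation \eqref{new} satisfies
\[
 \|e^{tA}\vec b-\tilde{\vec f}_m\|_\infty\le(23k+50)\,\varepsilon_k\,\|\vec b\|_\infty .
\]
\end{theorem}

\begin{proof}
By \eqref{F}, $t\psi(tL)\vec g=F_0(X)\vec v=\vec v+F_1(X)P\vec v$. Hence
\[
 e^{tA}\vec b-\tilde{\vec f}_m=R^T\sum_{j\ge k-1}a_j^{(1)}T_j(X)P\vec v .
\]
By Lemmas~\ref{cheb} and \ref{stab}, the maximum norm of this vector is at most $(23k+50)\varepsilon_k\|\vec v\|_\infty$. The matrix $(\sigma I+L)^{-1}B$ is non-negative and maps $\vec 1$ to $(\sigma I+L)^{-1}L\vec 1=\vec 1-P\vec 1\le\vec 1$. Thus $\|\vec v\|_\infty\le\|\vec b\|_\infty$.
\end{proof}

\section{Numerical values of the bounds}\label{sec:num}

Table~\ref{tab} lists values of the bounds. The entries are evaluations of the formulas and not measured errors. For \eqref{old}, we use the values of $E_m$ at the optimised shifts in \cite[Table~1]{GL}.

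\begin{table}[ht]
\caption{Error bounds for $k$ linear solves. Columns two and three give the factor of $\|\vec g\|$ at $t=10^7$. Columns four and five hold for all $t>0$.}\label{tab}
\begin{center}
\begin{tabular}{c|cc|cc}
\hline
\rule{0pt}{2.5ex}$k$ & bound \eqref{old} & bound \eqref{abs} & relative, $2\varepsilon_k$ & pixelwise, $(23k+50)\varepsilon_k$\\
\hline
\rule{0pt}{2.5ex}$5$ & $4.0\cdot10^{3}$ & $7.4\cdot10^{1}$ & $7.1\cdot10^{-2}$ & $5.9$\\
$10$ & $2.2\cdot10^{1}$ & $4.6\cdot10^{-1}$ & $6.1\cdot10^{-4}$ & $8.6\cdot10^{-2}$\\
$15$ & $1.7\cdot10^{-1}$ & $3.8\cdot10^{-3}$ & $6.1\cdot10^{-6}$ & $1.2\cdot10^{-3}$\\
$20$ & $1.7\cdot10^{-3}$ & $3.5\cdot10^{-5}$ & $6.5\cdot10^{-8}$ & $1.7\cdot10^{-5}$\\
\hline
\end{tabular}
\end{center}
\end{table}

For short times, such as $t=100$, the numerically optimised bound \eqref{old} is smaller than \eqref{abs}. Both follow from Lemma~\ref{weight}, with different majorants. For grey values in $[0,255]$, the last column shows that fifteen solves bring every pixel of $\tilde{\vec f}_m$ within $0.31$ grey levels of $e^{tA}\vec b$, for any mask, image size and time.

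\section{Conclusion}\label{sec:con}

With $k\ge2$ exact solves and the shift $k/(\sqrt2\,t)$, the extended Krylov decoder of \cite{GL} has a relative error bound that does not depend on $t$. Its worst-case absolute error has the order $k^{-1}(\sqrt2-1)^k\sqrt{t/\log t}$ for large $t$, and no bounded number of other poles improves the dependence on $t$. Fixed Chebyshev coefficients in the same subspace give geometric convergence in every pixel. We have not minimised $G_m(\gamma)$ over $\gamma$, and we do not claim that the order $\sqrt k(\sqrt2-1)^k$ in the pixelwise bound is optimal. The effect of inexact multigrid solves also remains to be analysed.

\begin{thebibliography}{99}

\bibitem{Carlsson}
Carlsson S.
\newblock Sketch based coding of grey level images.
\newblock Signal Processing. 1988;{\bf 15}(1):57--83.

\bibitem{Mainberger}
Mainberger M, Bruhn A, Weickert J, and Forchhammer S.
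\newblock Edge-based compression of cartoon-like images with homogeneous diffusion.
\newblock Pattern Recognition. 2011;{\bf 44}(9):1859--1873.

\bibitem{GL}
Grimm V, and Liang K.
\newblock An extended Krylov subspace method for decoding edge-based compressed images by homogeneous diffusion.
\newblock Numer Linear Algebra Appl. Theorem and table numbers refer to arXiv:2109.13607.

\bibitem{And}
Andersson JE.
\newblock Approximation of $e^{-x}$ by rational functions with concentrated negative poles.
\newblock J Approx Theory. 1981;{\bf 32}(2):85--95.

\bibitem{EH}
van den Eshof J, and Hochbruck M.
\newblock Preconditioning Lanczos approximations to the matrix exponential.
\newblock SIAM J Sci Comput. 2006;{\bf 27}(4):1438--1457.

\bibitem{XZ}
Xue F, and Zhang T.
\newblock Uniform Chebyshev asymptotics for repeated-pole rational approximation of the exponential.
\newblock arXiv:2609.21028; 2026.

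\bibitem{GS}
G\"uttel S, and Shao S.
\newblock Uniform-in-time rational approximation of the matrix exponential with real poles.
\newblock arXiv:2607.18018; 2026.

\bibitem{Sch}
Schmelzer T.
\newblock The `1/9'-problem for the $\varphi$-functions.
\newblock arXiv:2609.14489; 2026.

\bibitem{RT}
Rauch J, and Taylor M.
\newblock Potential and scattering theory on wildly perturbed domains.
\newblock J Funct Anal. 1975;{\bf 18}:27--59.

\bibitem{Mon}
Montroll EW.
\newblock Random walks on lattices. III. Calculation of first-passage times with application to exciton trapping on photosynthetic units.
\newblock J Math Phys. 1969;{\bf 10}:753--765.

\bibitem{CT}
Combes JM, and Thomas L.
\newblock Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators.
\newblock Comm Math Phys. 1973;{\bf 34}:251--270.

\end{thebibliography}
\end{document}
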